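\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\hP}{\widehat P}
\newcommand{\hR}{\widehat R}
\newcommand{\hd}{\widehat d}
\newcommand{\hv}{\widehat v}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Sample Complexity Upper Bounds for\\ Robust Reinforcement Learning with KL Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributionally robust reinforcement learning with a generative model and Kullback--Leibler (KL) uncertainty sets of radius $\delta$. Wang, Deng, Bastian and Zou recently improved the sample complexity of empirical robust value iteration in this setting, using separate arguments for $\delta\le1$ and $\delta>1$. We derive both of their upper bounds from one argument of about two pages. Its only inputs are the robust Bellman equations and Bernstein's inequality. The main step is to choose a suboptimal dual parameter whose duality gap matches the sampling error, so that a single exponential weight serves both the nominal and the empirical model. The resulting bound is also stronger. It holds for every sample size, and for $\delta\le1$ it shows that $\widetilde{\mathcal O}\big(|\cS||\cA|(1-\gamma)^{-3}\epsilon^{-2}(1+\delta/p_\wedge+\delta/(1-\gamma))\big)$ samples give an $\epsilon$-optimal robust policy. Here $\gamma$ is the discount factor and $p_\wedge$ is the smallest nonzero nominal transition probability.
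\end{abstract}

\section{Introduction}

A policy trained in a simulator is often used in an environment whose dynamics are somewhat different. Distributionally robust reinforcement learning (RL) accounts for this by scoring each policy against the least favorable model near the simulator \cite{iyengar,nilim}. In the KL version of the problem, each row $P^0_{s,a}$ of the nominal transition kernel may be replaced by any member of
\[
\mathcal P_{s,a}(\delta)=\{q:\KL(q\|P^0_{s,a})\le\delta\}.
\]
The learner sees $P^0$ only through samples, and the question is how many samples are needed to find an $\epsilon$-optimal robust policy.

The strongest upper bounds we know are due to Wang, Deng, Bastian and Zou \cite{wang}; see Table~\ref{tab:bounds}. Their main theorem \cite[Theorem~3.1]{wang} treats $\delta\le1$ and recovers the rate of standard RL as $\delta\to0$. A companion result \cite[Theorem~3.3]{wang} treats larger $\delta$. Their analysis, which is the only one we know for these bounds, contains fourteen lemmas. Much of it is spent on the optimal dual parameter. That parameter depends on the data, so it is covered by a net. It can vanish, which creates boundary cases. It also varies with the value vector, so it is differentiated along a segment of value vectors in order to compare variances under different worst-case kernels.

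Our proof never uses the optimal dual parameter. Its contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We fix the dual parameter before sampling, at a point where the duality gap is just large enough to cover the sampling error. The same exponential weight then gives a feasible distribution and a dual lower bound in both models. This removes the net over dual parameters, the boundary cases, and the entrywise comparison of the two kernels.
\item We tilt by a quadratic perturbation $\varphi(v)$ of the value vector $v$. The gap in Jensen's inequality for $\varphi$ and the variance in Bernstein's inequality are then controlled by the same variance, and they cancel within one Bellman step. This removes the comparison of worst-case variances, the resolvent estimate, and the final self-bounding step.
\item One argument covers all $\delta>0$ and implies both theorems of \cite{wang} (Corollary~\ref{cor:wang}). It replaces $\sqrt\delta$ by $\delta$, and it does not need the condition $N\ge\widetilde\Omega(1/p_\wedge)$ on the number of samples per pair under which those theorems are proved in \cite[Theorems~C.13 and~C.16]{wang}.
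\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Reference & Upper bound & Comments\\
\midrule
\cite{liwangsi} & $\frac{1}{p_\wedge(1-\gamma)}$ & $\delta>0$, $s$-rectangular\\
\cite[Theorem 3.1]{wang} & $\min\big\{e^{2\delta/p_\wedge},1+\frac{2\sqrt\delta}{p_\wedge},\frac2{p_\wedge}\big\}+\frac{\sqrt\delta}{1-\gamma}$ & $0<\delta\le1$\\
\cite[Theorem 3.3]{wang} & $\frac1{p_\wedge}+\frac{e^\delta}{1-\gamma}$ & $1\le\delta\le\log(1/p_\wedge)$\\
This paper & $1+\frac{\min\{\delta,1\}}{p_\wedge}+\frac{e^\delta-1}{1-\gamma}$ & $\delta>0$\\
\bottomrule
\end{tabular}
\caption{Sample complexity under KL uncertainty sets, in units of $|\cS||\cA|(1-\gamma)^{-3}\epsilon^{-2}$ and up to constant and logarithmic factors.}
\label{tab:bounds}
\end{table}

\subsection{Related Work}

\paragraph{Standard RL.}
Azar, Munos and Kappen \cite{azar} obtained the factor $(1-\gamma)^{-3}$ by combining Bernstein's inequality with the law of total variance. Agarwal, Kakade and Yang \cite{agarwal} introduced the absorbing-state construction that decouples the empirical value function from the samples at one state, and we use their construction. The full range of sample sizes was reached in \cite{libreaking} with perturbed rewards and in \cite{zurek24} without them. Zurek and Chen's recent work on Bellman residual bracketing \cite{zurek26} also obtains the sharp logarithmic factor. A quadratic correction of the value function is an algebraic form of the total variance argument, and Lee and Oh \cite{lee} use one to absorb variance terms in episodic regret analysis. We claim no novelty for these devices or for the non-robust case of our argument.

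\paragraph{Robust RL with KL-defined Uncertainty Set.}
Earlier model-based bounds include \cite{panaganti,yang,shichi,liwangsi}; each has a factor of at least $(1-\gamma)^{-4}$. The idea of controlling the variance of the exponential weight by a density ratio times a value variance is due to Wang et al.\ \cite[Lemmas~C.10, C.11 and~C.14]{wang}. Our Lemma~\ref{lem:weight} is a version of that estimate which holds for every feasible tilt, and we prove it directly. The new step is the one-step comparison in Lemma~\ref{lem:onestep}. No result of \cite{wang} is used in the proof of our upper bound.

\paragraph{Other Uncertainty Sets.}
Total variation and $\chi^2$ balls are treated in \cite{shicurious}, and $L_p$ balls in \cite{clavier}. These papers, like \cite{shichi,wang}, adapt the absorbing-state construction to robust models.

\section{Problem Formulation and Preliminaries}

Let $\cS$ and $\cA$ be finite sets of states and actions, let $r:\cS\times\cA\to[0,1]$ be a known reward, and let $\gamma\in(0,1)$ and $\delta>0$. The uncertainty set is $\mathcal P(\delta)=\prod_{s,a}\mathcal P_{s,a}(\delta)$, and $p_\wedge$ is the smallest nonzero entry of $P^0$. The robust value of a policy $\pi$ and the optimal robust value are
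\[
V^\pi(s)=\inf_{P\in\mathcal P(\delta)}\mathbb E_{P,\pi}\Big[\sum_{k\ge0}\gamma^kr(s_k,a_k)\,\Big|\,s_0=s\Big],
\qquad V^*(s)=\sup_\pi V^\pi(s).
\]
For a distribution $P$ on $\cS$ and $v\in\mathbb R^\cS$, write $Pv=\sum_xP(x)v(x)$ and
\[
\sigma_P(v)=\min\{qv:\KL(q\|P)\le\delta\},\qquad \sigma_{s,a}=\sigma_{P^0_{s,a}}.
\]
The map $\sigma_P$ is monotone and positively homogeneous, and $\sigma_P(v+c)=\sigma_P(v)+c$ for constants $c$. In particular, it is $1$-Lipschitz for $\|\cdot\|_\infty$. By robust dynamic programming \cite{iyengar,nilim}, $V^*$ and the value $V^\pi$ of a deterministic stationary policy are the unique solutions of
\begin{equation}\label{eq:bellman}
V^*(s)=\max_a\{r(s,a)+\gamma\sigma_{s,a}(V^*)\},\qquad
V^\pi(s)=r(s,\pi(s))+\gamma\sigma_{s,\pi(s)}(V^\pi).
\end{equation}

\subsection{Weak Duality}

We need only the easy half of the KL duality theorem \cite{iyengar,hu}, which is the Gibbs variational inequality. Given a distribution $P$, a vector $u$ and $\lambda>0$, define the weight, the tilted distribution and the dual value by
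\begin{equation}\label{eq:tilt}
h=\frac{e^{-u/\lambda}}{Pe^{-u/\lambda}},\qquad R(x)=h(x)P(x),\qquad d=-\lambda\log\big(Pe^{-u/\lambda}\big)-\lambda\delta.
\end{equation}

\begin{lemma}\label{lem:dual}
We have $d\le\sigma_P(u)$ and $Ru-d=\lambda\big(\delta-\KL(R\|P)\big)$. In particular, $\KL(R\|P)\le\delta$ if and only if $Ru\ge d$.
\end{lemma}
\begin{proof}
For every distribution $q\ll P$, the definitions give $qu-d=\lambda\KL(q\|R)+\lambda\big(\delta-\KL(q\|P)\big)$. This is nonnegative when $\KL(q\|P)\le\delta$. Taking $q=R$ gives the identity.
\end{proof}

\subsection{Generative Model and Empirical Transition Kernel}

The learner draws $N$ samples from each row $P^0_{s,a}$, all mutually independent. Let $\hP^0_{s,a}$ be the empirical distribution of the samples from $(s,a)$, and put $\hs_{s,a}=\sigma_{\hP^0_{s,a}}$.

We use Bernstein's inequality \cite[Chapter~2]{blm} in the following form. Let $\hP$ be the empirical distribution of $N$ independent samples from $P$. Let $f$ be a fixed function with $Pf=0$ and $|f|\le b$ on the support of $P$. For any $L>0$, with probability at least $1-2e^{-L}$,
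\begin{equation}\label{eq:bernstein}
|\hP f|\le\sqrt{\frac{2L\,P(f^2)}{N}}+\frac{bL}{N}.
\end{equation}

\paragraph{Notation.}
Functions of vectors, products of vectors and inequalities between vectors are taken entrywise. We write $\Var_R(v)=R(v^2)-(Rv)^2$. The symbols $\widetilde{\mathcal O}$, $\widetilde\Omega$ and $\widetilde\Theta$ hide constant and logarithmic factors.

\section{Main Results}

We analyze the same algorithm as \cite{wang}, namely robust value iteration in the empirical model. Starting from $Q_0=0$, it computes
\begin{equation}\label{eq:rvi}
Q_{k+1}(s,a)=r(s,a)+\gamma\hs_{s,a}\Big(\max_{a'}Q_k(\cdot,a')\Big),\qquad k=0,\dots,T-1,
\end{equation}
and returns any policy with $\pi_T(s)\in\arg\max_aQ_T(s,a)$.

\subsection{Sample Complexity Upper Bound}

\begin{theorem}\label{thm:main}
Let $\delta>0$, $\eta\in(0,1)$, $N\ge1$ and $T\ge0$, and set
\[
K=2+\frac{\min\{\delta,1\}}{p_\wedge},\qquad
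M=K+\frac{e^\delta-1}{1-\gamma},\qquad
L=\log\frac{16|\cS||\cA|N}{\eta}.
\]
With probability at least $1-\eta$,
\[
\|V^*-V^{\pi_T}\|_\infty\le72\sqrt{\frac{ML}{(1-\gamma)^3N}}+\frac{2\gamma^T}{(1-\gamma)^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Both upper bounds of Wang et al.\ follow, with the same number of iterations and a single logarithmic factor.

\begin{corollary}[Theorems 3.1 and 3.3 of \cite{wang}]\label{cor:wang}
Let
\[
M_0=\begin{cases}
\min\Big\{e^{2\delta/p_\wedge},\,1+\dfrac{2\sqrt\delta}{p_\wedge},\,\dfrac2{p_\wedge}\Big\}+\dfrac{\sqrt\delta}{1-\gamma},&0<\delta\le1,\\[10pt]
\dfrac1{p_\wedge}+\dfrac{e^\delta}{1-\gamma},&\delta\ge1,
\end{cases}
\]
where either value may be used at $\delta=1$. Let $\epsilon>0$ and $T\ge\log\big(24/((1-\gamma)^2\epsilon)\big)/\log(1/\gamma)$. With probability at least $1-\eta$,
\[
\|V^*-V^{\pi_T}\|_\infty\le102\sqrt{\frac{M_0L}{(1-\gamma)^3N}}+\frac\epsilon{12}.
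\]
The right-hand side is at most $\epsilon$ once the total number of samples satisfies
\[
N|\cS||\cA|\ge\frac{12800\,|\cS||\cA|\,M_0L}{(1-\gamma)^3\epsilon^2}.
\]
\end{corollary}
\begin{proof}
It suffices to check that $M\le2M_0$. If $\delta\le1$, each entry of the minimum is at least $1+\delta/p_\wedge\ge K/2$, and $e^\delta-1\le2\delta\le2\sqrt\delta$. If $\delta\ge1$, then $M\le1+1/p_\wedge+e^\delta/(1-\gamma)\le2M_0$.
\end{proof}

\subsection{Tightness of the Upper Bound}

If $\delta\le\min\{1-\gamma,p_\wedge\}$, then $M\le5$, and Theorem~\ref{thm:main} gives the rate $\widetilde{\mathcal O}(|\cS||\cA|(1-\gamma)^{-3}\epsilon^{-2})$ of standard RL. The corresponding range in \cite{wang} is $\delta<\min\{(1-\gamma)^2,p_\wedge\}$.

Next let $\gamma>3/4$ and $1-\gamma\le\delta\le1$, and consider the class of models with $p_\wedge\ge(1-\gamma)/2$. On this class $M\le6\delta/(1-\gamma)$. The class contains the hard instances of \cite[Theorem~3.4]{wang}. For the small values of $\epsilon$ allowed there, these instances require
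\[
\widetilde\Omega\left(\frac{|\cS||\cA|\,\delta}{(1-\gamma)^4\epsilon^2}\right)
\]
samples. Theorem~\ref{thm:main} matches this lower bound up to logarithmic factors, which closes the gap of $\delta^{-1/2}$ left in this regime.

\section{Conclusion}

The upper bounds for KL-robust value iteration reduce to an approximate Jensen inequality between the nominal and empirical worst-case expectations. That inequality follows from one exponential tilt and four applications of Bernstein's inequality. The argument is the same for every uncertainty level and every sample size.

\appendix

\section{Limitation}

This paper concerns the upper bounds. We do not reprove the lower bounds of \cite{wang} or the worst-path rate quoted there for very large $\delta$. We also do not determine whether the dependence on $p_\wedge$ in Theorem~\ref{thm:main} is optimal when $p_\wedge$ is much smaller than $1-\gamma$.

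\section{Proof of Theorem~\ref{thm:main}: Upper Bound Analysis}\label{app:proof}

Section~\ref{sec:weight} bounds the exponential weight, Section~\ref{sec:onestep} compares the two models at one state-action pair, and Section~\ref{sec:final} proves the theorem. Throughout, put
\[
\alpha=24\sqrt{\frac{ML}{(1-\gamma)N}},\qquad \varphi(x)=(1-\alpha)x+\alpha x^2.
\]
The first term of the claimed bound is $3\alpha/(1-\gamma)$, and all values lie in $[0,1/(1-\gamma)]$. We may therefore assume $\alpha\le1$. Then $\varphi$ maps $[0,1]$ to itself and is increasing, convex and $2$-Lipschitz there. For $x\in[0,1]$, $v\in[0,1]^\cS$ and any distribution $R$,
\begin{equation}\label{eq:phi}
x-\frac\alpha4\le\varphi(x)\le x,\qquad \varphi(Rv)=R\varphi(v)-\alpha\Var_R(v).
\end{equation}

\subsection{Variance transfer for feasible tilts}\label{sec:weight}

\begin{lemma}\label{lem:weight}
Let $P$ be a row of $P^0$, let $u\in[0,1]^\cS$ and $\lambda>0$, and define $h$ and $R$ by \eqref{eq:tilt}. Suppose that $\KL(R\|P)\le\delta$. Then $h\le K$ and $\lambda|h-1|\le K$ on the support of $P$, and
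\[
\lambda^2\Var_P(h)\le K\Var_R(u)+e^\delta-1.
\]
\end{lemma}

\begin{proof}
Work on the support of $P$, and write $D=\KL(R\|P)=R\log h$.

The function $\psi(y)=y\log y-y+1$ satisfies $\psi(y)\ge\max\{0,y-2\}$, as its tangents at $1$ and $e$ show. Since $P\psi(h)=D\le\delta$, we get $h\le2+\delta/p_\wedge$. Also $h\le1/p_\wedge$ because $Ph=1$. Hence $h\le K$. By the mean value theorem,
\[
|h(x)-h(x')|\le K|\log h(x)-\log h(x')|\le K/\lambda,
\]
and averaging over $x'\sim P$ gives $\lambda|h-1|\le K$.

Let $Y=\log h-D=(Ru-u)/\lambda$, so that $RY=0$ and $\lambda^2R(Y^2)=\Var_R(u)$. Both $\log h$ and $D$ are at most $\log K$, so Taylor's theorem gives $h=e^{D+Y}\le e^D+e^DY+\frac K2Y^2$. Therefore
\[
\lambda^2\Var_P(h)=\lambda^2(Rh-1)\le\lambda^2(e^D-1)+\frac K2\Var_R(u).
\]
If $\lambda\le1$, the first term on the right is at most $e^\delta-1$. If $\lambda>1$, then $|Y|\le1$ and $e^{-Y}\le1-Y+Y^2$. Since $R(1/h)=1$, we have $e^D=Re^{-Y}\le1+R(Y^2)$. The first term is then at most $\Var_R(u)\le\frac K2\Var_R(u)$.
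\end{proof}

\subsection{One-step comparison of the two models}\label{sec:onestep}

Jensen's inequality gives $\varphi(\sigma_P(v))\le\sigma_P(\varphi(v))$. The next lemma says that either side can be replaced by its empirical version at a cost of $\alpha(1-\gamma)$.

\begin{lemma}\label{lem:onestep}
Fix $(s,a)$, and let $v\in[0,1]^\cS$ be independent of the samples from $(s,a)$. With probability at least $1-8e^{-L}$, both of the following hold:
\begin{align}
\varphi\big(\sigma_{s,a}(v)\big)&\le\hs_{s,a}\big(\varphi(v)\big)+\alpha(1-\gamma),\label{eq:one}\\
\varphi\big(\hs_{s,a}(v)\big)&\le\sigma_{s,a}\big(\varphi(v)\big)+\alpha(1-\gamma).\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Condition on $v$, and write $P=P^0_{s,a}$, $\hP=\hP^0_{s,a}$ and $u=\varphi(v)$.

\medskip\noindent\textbf{Step 1: Choosing the dual parameter.}
For $\lambda>0$, define $h,R,d$ from $(P,u,\lambda)$ by \eqref{eq:tilt}, and set
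\[
z=\Var_R(v)+1-\gamma,\qquad t=\frac{\alpha z}4.
\]
All these quantities are continuous in $\lambda$. Since $h\le e^{1/\lambda}$, we have $0\le\KL(R\|P)\le1/\lambda$, and Lemma~\ref{lem:dual} gives $\lambda\delta-1\le Ru-d\le\lambda\delta$. On the other hand, $t$ stays in $[\alpha(1-\gamma)/4,\alpha/2]$. By the intermediate value theorem, there is $\lambda>0$ with
\begin{equation}\label{eq:gap}
Ru-d=2t.
\end{equation}
Fix the smallest such $\lambda$; it does not depend on $\hP$. By Lemma~\ref{lem:dual}, $\KL(R\|P)\le\delta$. By \eqref{eq:phi} and \eqref{eq:gap},
\begin{equation}\label{eq:jensen}
\varphi(Rv)=Ru-4t+\alpha(1-\gamma)=d-2t+\alpha(1-\gamma).
\end{equation}

\medskip\noindent\textbf{Step 2: Bernstein's inequality for four fixed functions.}
The functions
\[
f_0=h-1,\qquad f_1=\lambda(h-1),\qquad f_2=h\cdot(u-Ru),\qquad f_3=h\cdot(v-Rv)
\]
have mean zero under $P$. By Lemma~\ref{lem:weight}, each is bounded in absolute value by $K\le M$ on the support of $P$. We also have $P(h^2g^2)\le K\,R(g^2)$ for every $g$, and $\Var_R(u)\le4\Var_R(v)$ because $\varphi$ is $2$-Lipschitz. Using the variance bound of Lemma~\ref{lem:weight} for $f_1$, we obtain
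\[
P(f_0^2)\le M,\qquad P(f_i^2)\le4K\Var_R(v)+e^\delta-1\le4Mz\quad(i=1,2,3).
\]
Moreover, $ML/N=(\alpha/24)^2(1-\gamma)\le(\alpha/24)^2\min\{1,z\}$. By \eqref{eq:bernstein}, with probability at least $1-8e^{-L}$,
\begin{equation}\label{eq:event}
|\hP f_0|\le\frac{\sqrt2}{24}+\frac1{24^2}\le\frac12,\qquad
|\hP f_i|\le\Big(\frac{\sqrt8\,\alpha}{24}+\frac{\alpha^2}{24^2}\Big)z\le\frac t2\quad(i=1,2,3).
\end{equation}
Work on this event. In particular, $\hP h\ge1/2$.

\medskip\noindent\textbf{Step 3: Using the same weight in the empirical model.}
Define $\hR$ and $\hd$ from $(\hP,u,\lambda)$ by \eqref{eq:tilt}, with the same $\lambda$. Then $\hR(x)=h(x)\hP(x)/\hP h$, and
\[
\hd-d=-\lambda\log\hP h,\qquad
\hR u-Ru=\frac{\hP f_2}{\hP h},\qquad
\hR v-Rv=\frac{\hP f_3}{\hP h}.
\]
By \eqref{eq:event} and the inequality $|\log y|\le2|y-1|$ for $y\ge1/2$, each of these three differences is at most $t$ in absolute value. Hence \eqref{eq:gap} gives $\hR u\ge\hd$, and Lemma~\ref{lem:dual} gives $\KL(\hR\|\hP)\le\delta$.

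Thus $R$ and $\hR$ belong to their respective uncertainty sets, so $\sigma_{s,a}(v)\le Rv$ and $\hs_{s,a}(v)\le\hR v$. By \eqref{eq:jensen},
\begin{align*}
\varphi\big(\sigma_{s,a}(v)\big)&\le\varphi(Rv)\le\hd+\alpha(1-\gamma),\\
\varphi\big(\hs_{s,a}(v)\big)&\le\varphi(\hR v)\le\varphi(Rv)+2t=d+\alpha(1-\gamma).
\end{align*}
Finally, $\hd\le\hs_{s,a}(u)$ and $d\le\sigma_{s,a}(u)$ by Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Sample-complexity analysis for every uncertainty level}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We rescale values to $[0,1]$. Write $\pi=\pi_T$ and
\[
\cT_{s,a}v=(1-\gamma)r(s,a)+\gamma\sigma_{s,a}(v),\qquad
\hT_{s,a}v=(1-\gamma)r(s,a)+\gamma\hs_{s,a}(v).
\]
Consider the three operators $F$ for which $(Fv)(s)$ equals $\max_a\cT_{s,a}v$, $\cT_{s,\pi(s)}v$ and $\max_a\hT_{s,a}v$, respectively. Each is monotone, maps $[0,1]^\cS$ to itself, and satisfies $F(v+c)=Fv+\gamma c$ for constants $c$. So each is a $\gamma$-contraction. By \eqref{eq:bellman}, the first two have fixed points $v^*=(1-\gamma)V^*$ and $v^\pi=(1-\gamma)V^\pi$. Call the third fixed point $\hv$. If $w$ is the fixed point of one of these operators, then
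\begin{equation}\label{eq:compare}
u\le Fu+c\quad\Longrightarrow\quad u\le w+\frac c{1-\gamma},
\end{equation}
because $m=\max_s(u(s)-w(s))$ satisfies $m\le\gamma m+c$.

\medskip\noindent\textbf{Step 1: Decoupling $\hv$ from the samples.}
We use the construction of \cite{agarwal}. For a state $s$ and $\theta\in\{1/N,2/N,\dots,1\}$, modify the third operator by replacing its output at $s$ with the constant $\theta$. The result is a $\gamma$-contraction of $[0,1]^\cS$. Its fixed point $v^{s,\theta}$ does not depend on the samples from state $s$. Comparing the fixed-point equations gives
\[
\|v^{s,\theta}-\hv\|_\infty\le\max\big\{|\theta-\hv(s)|,\ \gamma\|v^{s,\theta}-\hv\|_\infty\big\}.
\]
So for each $s$ there is a grid point $\theta$ with $\|v^{s,\theta}-\hv\|_\infty\le1/N$.

At every pair $(s,a)$, apply Lemma~\ref{lem:onestep} to $v^*$ and to the $N$ vectors $v^{s,\theta}$. The total failure probability is at most $8(N+1)|\cS||\cA|e^{-L}\le\eta$. Work on the event that no application fails. Both sides of \eqref{eq:two} are $2$-Lipschitz in $v$, so \eqref{eq:two} holds for $\hv$ with an additional error $4/N$. This error is at most $\alpha(1-\gamma)/2$, since $\alpha(1-\gamma)\ge\alpha^2(1-\gamma)=576ML/N$.

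\medskip\noindent\textbf{Step 2: Bellman comparisons.}
For $x,y\in[0,1]$, convexity and \eqref{eq:phi} give $\varphi((1-\gamma)y+\gamma x)\le(1-\gamma)y+\gamma\varphi(x)$. Combining this with \eqref{eq:one} for $v^*$ and with \eqref{eq:two} for $\hv$, we get, for all $(s,a)$,
\begin{align}
\varphi(\cT_{s,a}v^*)&\le\hT_{s,a}\varphi(v^*)+\alpha(1-\gamma),\label{eq:b1}\\
\varphi(\hT_{s,a}\hv)&\le\cT_{s,a}\varphi(\hv)+\tfrac32\alpha(1-\gamma).\label{eq:b2}
\end{align}
Maximize \eqref{eq:b1} over $a$. The left side becomes $\varphi(v^*(s))$, so \eqref{eq:compare} yields
\begin{equation}\label{eq:first}
\varphi(v^*)\le\hv+\alpha.
\end{equation}

Induction on $k$ in \eqref{eq:rvi} shows that $0\le\hT_{s,a}\hv-(1-\gamma)Q_k(s,a)\le\gamma^k$. Since $\pi$ is greedy for $Q_T$, it follows that $0\le\hv(s)-\hT_{s,\pi(s)}\hv\le\gamma^T$. Taking $a=\pi(s)$ in \eqref{eq:b2} therefore gives
\[
\varphi(\hv(s))\le\cT_{s,\pi(s)}\varphi(\hv)+\tfrac32\alpha(1-\gamma)+2\gamma^T,
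\]
and \eqref{eq:compare} yields
\begin{equation}\label{eq:second}
\varphi(\hv)\le v^\pi+\frac32\alpha+\frac{2\gamma^T}{1-\gamma}.
\end{equation}

Combining \eqref{eq:first} and \eqref{eq:second} with $x\le\varphi(x)+\alpha/4$, we conclude that
\[
v^\pi\le v^*\le\hv+\frac54\alpha\le v^\pi+3\alpha+\frac{2\gamma^T}{1-\gamma}.
\]
Dividing by $1-\gamma$ proves the theorem.
\end{proof}

\end{document}
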